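# The Price of Cache-Obliviousness for Approximate Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate attention replaces the exponential by a polynomial $P$ of degree $g$ and computes $P(QK^\top)V$ for $Q,K,V\in\mathbb R^{n\times d}$. For constant $g$, Papp, Sobczyk and Zouzias determined the I/O cost of the Alman–Song algorithm for this task, using tiles tuned to the fast memory size $M$. We show that tuning to $M$ cannot be avoided in general, and that the loss without it can be polynomial. Among all arithmetic circuits that do not rely on cancellation, the best worst-case ratio to the optimal I/O cost is

$$\Theta\Big(1+\min\Big(\frac{d^g}{n},\ \frac{n}{d^g}\cdot d^{\frac{g-1}{g+1}}\Big)\Big),$$

which can be as large as $d^{1/2-1/(g+1)}$. The lower bound holds even if the circuit is rescheduled for each $M$, and cache-oblivious algorithms attain it. It follows from a classification: up to a logarithmic factor, every such circuit is matched at all cache sizes simultaneously by one member of an explicit one-parameter family.

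## 1 Introduction

The main step of attention is the product $\exp(QK^\top/\sqrt d)V$, where $Q,K,V\in\mathbb R^{n\times d}$ and the exponential acts entrywise. Once the exponential is replaced by a polynomial $P$ of degree $g$, there are two natural algorithms. The *direct* algorithm forms $QK^\top$, applies $P$ and multiplies by $V$, in $\Theta(n^2d)$ operations. The algorithm of Alman and Song [1] writes $P(QK^\top)=U_1U_2^\top$ with $r=\binom{d+g}{g}$ columns and evaluates $U_1(U_2^\top V)$, in $\Theta(nrd)$ operations.

The data movement of both algorithms is well understood. With a fast memory of $M$ words, the direct algorithm costs $\Theta(nd+n^2d\min(d,\sqrt M)/M)$ I/Os, by FlashAttention [6] and the bounds of Saha and Ye [13]. For constant $g$ and $n>r$, Papp, Sobczyk and Zouzias [12] show that the Alman–Song algorithm costs $\Theta(nd+nrd/M^{g/(g+1)})$. The same exponent, with a tiling by boxes, appears in the work of Ballard, Knight and Rouse [2] on products of a tensor with a Khatri–Rao matrix. All these lower bounds prescribe some of the intermediate values that must be computed.

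Real machines have several levels of memory, so one would like a single algorithm that is optimal for every $M$. Such *cache-oblivious* algorithms exist for standard matrix multiplication [7]. Bentley et al. [3] recently gave one for exact attention with $M=\Omega(d^2)$, optimal among algorithms that compute all scores by dot products. On the negative side, Brodal and Fagerberg [5] proved separations for sorting and permuting, which rely on block transfers. Bilardi and Peserico [4] constructed a DAG for which every schedule is polynomially suboptimal on one of two machines. Solomonik, Demmel and Hoefler [14] showed that certain algorithms for symmetric tensor contractions save arithmetic at the expense of communication.

In this work, we determine how close one algorithm for approximate attention can come to I/O-optimality at all cache sizes. The gap can be polynomial even with single-word transfers and a free choice of DAG. We know of no earlier separation of this kind for a natural problem.

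### 1.1 Contributions

Throughout, $g\ge2$ is a constant, so $r=\Theta(d^g)$, and hidden constants depend only on $g$. We assume $n\ge d\ge M_0$ and $M\ge M_0$ for a sufficiently large constant $M_0$.

We consider *classical* circuits for $P(QK^\top)V$, which never create a foreign monomial in order to cancel it later (Definition 2.1). Let $\mathrm{IO}_G(M)$ be the cost of the best schedule of a circuit $G$ with fast memory $M$. Let $\mathrm{OPT}(M)$ be its minimum over all classical $G$. Put

$$\lambda=d^g/n,\qquad \Delta=d^{(g-1)/(g+1)}.$$

The behavior depends on the context length:

- **Case A,** $\lambda\le1$: a cache-oblivious version of the Alman–Song algorithm is optimal for every $M$.
- **Case B,** $1<\lambda<\Delta$: the best algorithm depends on $M$.
- **Case C,** $\lambda\ge\Delta$: a cache-oblivious version of the direct algorithm is optimal for every $M$.

Our main result gives the unavoidable loss in all three cases.

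**Theorem 1.1 (All cache sizes).** *With the minimum taken over classical circuits,*

$$\min_G\ \max_{M\ge M_0}\ \frac{\mathrm{IO}_G(M)}{\mathrm{OPT}(M)}=\Theta\big(1+\min(\lambda,\ \Delta/\lambda)\big).$$

*The upper bound is attained by a cache-oblivious algorithm.*

The loss remains polynomial in the range $M\ge d^2$, for which FlashAttention is designed.

**Theorem 1.2 (Large caches).** *With the minimum taken over classical circuits,*

$$\min_G\ \max_{M\ge d^2}\ \frac{\mathrm{IO}_G(M)}{\mathrm{OPT}(M)}=\Theta\big(1+\min(\lambda^{1-1/g},\ \Delta/\lambda)\big).$$

*The upper bound is attained by a cache-oblivious algorithm.*

Both theorems follow from a bound on the whole function $M\mapsto\mathrm{IO}_G(M)$. For $1\le s\le n$, define

$$w_s=\max(1,sM/n)^{1/(g+1)},\qquad u_s=\min(d,M/s),$$

$$D=\frac{n^2d\min(d,\sqrt M)}{M},\qquad A_s=\frac{n^2d^{g+1}w_s}{sM},\qquad B_s=\frac{n^2d^{g+1}}{Mu_s^{g-1}},$$

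and let

$$F_0(M)=nd+D,\qquad F_s(M)=nd+\min(A_s,B_s).$$

Here $D$ is the bound of [6, 13], and $A_n=nd^{g+1}/M^{g/(g+1)}$ is the bound of [12].

**Theorem 1.3 (Classification).**

1. *For each $s\in\{0,\dots,n\}$ there is a classical circuit $G_s$ with $\mathrm{IO}_{G_s}(M)=O(F_s(M))$ for all $M$.*
2. *For each classical circuit $G$ there is a probability distribution $\pi$ on $\{0,\dots,n\}$ such that, for all $M$,*
$$\mathrm{IO}_G(M)=\Omega\Big(\sum_s\pi_sF_s(M)\Big).$$
*In particular, a single $s$ satisfies $\mathrm{IO}_G(M)=\Omega(F_s(M)/\log n)$ for all $M$.*

When the scores are small, we need not assume that the circuit evaluates a polynomial kernel at all.

**Theorem 1.4 (Approximating the exponential).** *There is a constant $C_g$ with the following property. Let $L\ge n$ and $0<\rho\le L^{-C_g}$. Consider the circuits of depth at most $L$, with nonnegative constants, that approximate $\exp(\rho QK^\top)V$ to entrywise error $\rho^{g+1/2}$ for all inputs with entries in $[-1,1]$. Theorems 1.1–1.3 hold with this class in place of the classical circuits.*

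### 1.2 Parameters and discussion

In Case B, the better of the two standard algorithms changes twice as $M$ grows. Table 1 shows an example. In it, every classical circuit loses a factor $\Omega(d^{1/4})$ at some cache size, and a factor $\Omega(d^{1/6})$ at some $M\ge d^2$.

*Table 1: Orders of magnitude of the I/O cost for $g=3$ and $n=d^{11/4}$.*

| $M$ | Direct, $F_0$ | Alman–Song, $F_n$ | Better algorithm |
|---|---|---|---|
| $M_0$ | $d^{13/2}$ | $d^{27/4}$ | direct |
| $d^2$ | $d^{11/2}$ | $d^{21/4}$ | Alman–Song |
| $d^{11/3}$ | $d^{23/6}$ | $d^4$ | direct |

In general, the loss in Theorem 1.1 peaks at $\lambda=\sqrt\Delta$, where it is $\Theta(d^{1/2-1/(g+1)})$.

Our lower bounds fix only the arithmetic. The tiling, the order of summation and the use of recomputation may all depend on $M$. The bounds therefore also apply to a program that knows every cache size of a multilevel machine, since one execution uses the same circuit at all levels.

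The proof also gives a trade-off with running time (Section 3.4). Every classical circuit either needs $\Omega(F_0(M))$ I/Os for all $M$, or performs $\Omega(nrd)$ operations. Beating the direct algorithm asymptotically at even one cache size thus requires the full arithmetic cost of Alman and Song.

## 2 Preliminaries

### 2.1 Approximate attention

Let $P(x)=\sum_{l=0}^g p_lx^l$ with $p_g\ne0$. The scaling by $\sqrt d$ is absorbed into the coefficients. As in [12], we analyze the unnormalized product, since normalization takes one more column of $V$ and $O(nd)$ further I/Os. Writing $q_i$ and $k_j$ for the rows of $Q$ and $K$, the outputs are

$$o_{ic}=\sum_{j=1}^nP(\langle q_i,k_j\rangle)\,v_{jc}.$$

A monomial is *admissible* for $o_{ic}$ if it equals $q_i^\alpha k_j^\alpha v_{jc}$ for some $j$ and some $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|\le g$. If $|\alpha|=g$, we call it a *term* and identify it with $(i,j,\alpha,c)$. There are $\Theta(n^2d^{g+1})$ terms, and each has a nonzero coefficient in its output.

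### 2.2 Classical circuits

A *circuit* is a DAG whose sources are input entries and real constants. Every other node is a product of two operands or a sum of any number of operands. Each $o_{ic}$ has a designated node.

A *parse tree* of a node is obtained by unfolding the circuit below it, keeping both operands at each occurrence of a product and one operand at each occurrence of a sum. Its monomial is the product of its variable leaves. The *support* of a node is the set of monomials of its parse trees.

**Definition 2.1.** A circuit computing $P(QK^\top)V$ is *classical* if the support of each output contains only admissible monomials.

This class contains both standard algorithms, their hybrids and Horner-type rearrangements, and every circuit for $P(QK^\top)V$ with positive constants. Negative constants are allowed. Strassen-like algorithms are excluded, as they are in [12].

### 2.3 Model of computation

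We use the red-blue pebble game [8] with recomputation, and with partial sums in the spirit of [11]. A *schedule* is a sequence of loads, saves, deletions and compute steps that holds at most $M$ words in fast memory. Each compute step creates a new *value* from words in fast memory. It may:

- produce a constant;
- multiply the operands of a product node;
- start a partial sum of a sum node from one operand; or
- add two partial sums over disjoint sets of edges into the same node.

A sum node can serve as an operand once all its edges are summed. Inputs start in slow memory, and outputs must end there. The cost is the number of loads and saves, and it is always at least $nd$.

A *cache-oblivious* algorithm fixes the circuit and the order of the compute steps independently of $M$.

## 3 The I/O Cost Across Cache Sizes

This section derives Theorems 1.1–1.3 from two lemmas, which are proved in Appendices A and B. Theorem 1.4 is proved in Appendix C.

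### 3.1 Intuition: how many keys are pooled

Suppose we split the keys into groups of size $s$ and run the Alman–Song algorithm on each group. Every group then has its own matrix $H=U_2^\top V$. A schedule can keep tiles of these matrices in fast memory, at cost $A_s$. Alternatively, it can keep the keys there and recompute $H$ whenever needed, at cost $B_s$. Large groups help the first strategy and hurt the second. We write $s=0$ for the direct algorithm, which pools nothing.

The main step of the lower bound is to read a group size for each term off an arbitrary circuit. This number depends only on the arithmetic, so the same group sizes constrain the schedules for every $M$.

### 3.2 Upper bounds

**Lemma 3.1.** *For $0\le s\le n$ there is a classical circuit $G_s$ of constant depth with $\mathrm{IO}_{G_s}(M)=O(F_s(M))$ for all $M$. Its constants are nonnegative if the coefficients of $P$ are. For $s=0$ and $s=n$, a cache-oblivious algorithm attains the bound.*

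### 3.3 Classification: proof of Theorem 1.3

Define the weights $\phi_s=(F_s(M)-nd)/(n^2d^{g+1})$, that is,

$$\phi_0=\frac{\min(d,\sqrt M)}{Md^g},\qquad \phi_s=\frac1M\min\Big(\frac{w_s}{s},\ \frac1{u_s^{g-1}}\Big)\quad(s\ge1).$$

**Key Lemma 3.2.** *Let $G$ be a circuit in which the support of each output contains all its terms and only admissible monomials. One can assign to each term $t$ a width $s(t)\in\{0,\dots,n\}$, depending only on $G$, such that every schedule with fast memory $M$ and cost $T$ satisfies*

$$\sum_t\phi_{s(t)}=O(T+M).$$

*Proof of Theorem 1.3.* Part 1 is Lemma 3.1. For part 2, let $\pi_s$ be the fraction of terms of width $s$. The Key Lemma and $T\ge nd$ give $\sum_s\pi_sF_s(M)=O(T+M)$. If $M\le nd$, this is $O(T)$. If $M>nd$, then $u_s=d$, so every $F_s(M)$ is at most $2nd\le2T$.

For the last claim, split the widths into $\{0\}$ and $O(\log n)$ dyadic ranges. One part has mass $\Omega(1/\log n)$, and $F_s(M)$ varies by only a constant factor within it. ∎

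Since $w_s\ge(sM/n)^{1/(g+1)}$ and $u_s\le d$, we have

$$A_s\ge(n/s)^{g/(g+1)}A_n,\qquad B_s\ge D.\tag{1}$$

Theorem 1.3 therefore gives the optimum at a single cache size:

$$\mathrm{OPT}(M)=\Theta\big(nd+\min(D,A_n)\big).\tag{2}$$

### 3.4 All cache sizes: proof of Theorem 1.1

The two branches of (2) have ratio

$$\frac{A_n}{D}=\lambda\cdot\frac{M^{1/(g+1)}}{\min(d,\sqrt M)}.\tag{3}$$

This falls from $\lambda$ at $M=1$ to $\lambda/\Delta$ at $M=d^2$. It then increases, returning to $\lambda$ at $M=d^{g+1}$. Also, $A_n\ge nd$ exactly when $M\le d^{g+1}$. Hence, for all $M$, the circuit $G_0$ is within $O(1+\Delta/\lambda)$ of the optimum and $G_n$ is within $O(1+\lambda)$. Lemma 3.1 now gives the upper bound.

For the lower bound, take a classical circuit $G$ with its distribution $\pi$. By (2) and (3),

$$D(d^2)=n^2,\qquad \mathrm{OPT}(d^2)=O(n^2\lambda/\Delta).\tag{4}$$

If $\pi_0\ge1/2$, then $\mathrm{IO}_G(M)=\Omega(F_0(M))$ for all $M$. By (4), $G$ loses a factor $\Omega(\Delta/\lambda)$ at $M=d^2$.

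Otherwise, consider $M=M_0$. For every $s\ge1$ we have $A_s\ge A_n=\Omega(nd^{g+1})$ and $B_s\ge n^2d^{g+1}/M_0^g$. Thus $\mathrm{IO}_G(M_0)=\Omega(nd^{g+1})$, whereas $\mathrm{OPT}(M_0)=O(n^2d)$. The ratio is $\Omega(\lambda)$. ∎

Each binary operation can be executed with at most three I/Os. So in the second case $G$ performs $\Omega(nrd)$ operations, which proves the trade-off stated in Section 1.2.

### 3.5 Large caches: proof of Theorem 1.2

For $M\ge d^2$ we have

$$B_s/D=(d/u_s)^{g-1}.\tag{5}$$

*Upper bound.* We already know that $G_0$ loses $O(1+\Delta/\lambda)$. For $G_n$, note that $d/n^{1/g}=\lambda^{1/g}$. If $M\le n^{1+1/g}$, then (3) gives $A_n/D\le\lambda^{1-1/g}$. Otherwise $u_n\ge\min(d,n^{1/g})$, and (5) gives $B_n/D\le\max(1,\lambda^{1-1/g})$. So $G_n$ loses $O(1+\lambda^{1-1/g})$.

*Lower bound.* We may assume $\lambda\ge1$. Suppose $s\ge1$ and $M\ge\max(d^2,s^{1+1/g})$. Then (1) and (3) give

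$$\frac{A_s}{D}\ge\Big(\frac ns\Big)^{\frac g{g+1}}\frac{\lambda s^{1/g}}{d}=\lambda^{1-1/g}\Big(\frac ns\Big)^{\frac g{g+1}-\frac1g}\ge\lambda^{1-1/g}\Big(\frac ns\Big)^{1/6}.\tag{6}$$

Call a width $s\ge0$ *small* if $s^{1+1/g}\le d^2$. By (1), (4) and (6), small widths satisfy $F_s(d^2)\ge n^2$. If they have mass at least $1/2$ under $\pi$, then $G$ loses $\Omega(\Delta/\lambda)$ at $M=d^2$.

Otherwise, split the remaining widths into classes $n2^{-e-1}<s\le n2^{-e}$ for $e=0,1,\dots$. Since $\sum_e2^{-e/6}$ converges, some class $e$ has mass $\Omega(2^{-e/6})$. Put $\sigma=n2^{-e}$ and $M=\lceil\sigma^{1+1/g}\rceil>d^2$. Every $s$ in the class has $u_s=O(\sigma^{1/g})$, so (5) and (6) give

$$B_s/D=\Omega\big((\lambda2^e)^{1-1/g}\big),\qquad A_s/D\ge\lambda^{1-1/g}2^{e/6}.$$

By Theorem 1.3, $\mathrm{IO}_G(M)=\Omega(\lambda^{1-1/g}D)$. Finally, $\lambda\ge1$ implies $M=O(n^{1+1/g})=O(nd)$. Hence $D=\Omega(nd)$ and $\mathrm{OPT}(M)=O(D)$. ∎

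## 4 Discussion and Conclusion

For constant degree and $n\ge r$, no classical circuit improves on the bounds of [12], and one algorithm attains them at all cache sizes. For a polynomially wide range of shorter contexts, the Alman–Song algorithm remains optimal at some cache sizes, but no classical circuit is optimal at all of them. Theorems 1.1 and 1.2 determine the loss up to a constant factor.

Our constants depend on $g$, and Theorem 1.4 needs polynomially small scores. The lower bounds do not cover algorithms that use cancellation or data-dependent memory access. It would be interesting to know whether such algorithms can remove the loss in Case B.

## Appendix A. Proof of Key Lemma 3.2

We use the exchange of parse trees from semiring lower bounds [10], the division of a schedule into phases [8, 9], and a split into heavy and light rows as in [8, 12]. The new part is the definition of widths, together with a count that handles all widths at once.

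### A.1 Types of nodes

A parse tree of an output is *leading* if its monomial is a term. A node $x$ *carries* a monomial $m$ if $m$ is the monomial of the subtree at some occurrence of $x$ in a leading parse tree. Nodes that carry nothing play no role below.

A carried monomial divides a term, so it involves at most one query $i$, one key $j$ and one column $c$ of $V$. Its *balance* is the exponent vector of $k_j$ minus that of $q_i$. It is *complete* if it has degree $g$ in $K$ and degree 1 in $V$.

**Lemma A.1.** *All monomials carried by a node have the same degrees in $Q$, $K$ and $V$, and the same balance. They have the same $i$ if they involve $Q$, and the same $c$ if they involve $V$. If they involve $K$ or $V$ and are not complete, they have the same $j$.*

*Proof.* Let $x$ carry $m$ and $m'$, where $m$ occurs in a leading tree with monomial $bm$. Substituting the subtree of $m'$ shows that $bm'$ is in the support of the same output. Admissible monomials have degree at most $2g+1$, so $\deg m'\le\deg m$. By symmetry the degrees are equal.

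Thus $bm$ and $bm'$ are terms of the same output. They share $i$ and $c$, have degrees $(g,g,1)$, and have balance zero. This proves the first two statements. If $m$ is not complete, then $b$ contains a variable of $K$ or $V$, which fixes $j$ in both terms. ∎

Every node that carries a nonconstant monomial therefore has one of five types.

| Type | Carried monomials | The node determines |
|---|---|---|
| query | involve only $Q$ | $i$ and the monomial |
| key | free of $Q$, not complete | $j$ and the monomial |
| state | free of $Q$, complete: $k_j^\alpha v_{jc}$ | $\alpha$ and $c$ |
| pair | involve $Q$ and also $K$ or $V$, not complete | $i$ and $j$, and $c$ if $V$ occurs |
| result | involve $Q$, complete | $i$, $c$ and the balance |

The values of a schedule, including partial sums, inherit the type of their node.

### A.2 Widths

The *spine* of a leading parse tree is the sequence of edges from the output down to its unique leaf in $V$. Fix an order on the edges of $G$. For each term, choose a parse tree whose spine is lexicographically smallest.

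The *contact edge* of a term is the first edge of its spine whose lower end is free of $Q$. The upper end of this edge is a product node. The lower end is either a key node or a state node. We call the term *direct* in the first case and *pooled* in the second.

Two pooled terms are in the same *bundle* if their spines agree from the output through the contact edge. The terms of a bundle share $(i,\alpha,c)$ and have distinct keys $j$. A direct term gets width 0, and a pooled term gets the size of its bundle as its width. None of this depends on $M$ or on a schedule.

**Lemma A.2.** *If the spines of two terms with the same query $i$ pass through the same state node $x$, then the terms are pooled and lie in the same bundle.*

*Proof.* The node $x$ determines $(\alpha,c)$. So the two terms belong to the same output, and in both trees the part outside the subtree at $x$ has monomial $q_i^\alpha$. Exchanging these outer parts gives parse trees of the same two terms.

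Since $G$ is acyclic, neither path from the output to $x$ is a proper prefix of the other. If the two paths differed, the exchange would therefore make one spine lexicographically smaller. Hence they agree.

As $x$ is free of $Q$, the contact edge lies on this common path. Its lower end is at or above $x$, so it is a state node. ∎

### A.3 Phases

Fix a schedule of cost $T$, and cut it into at most $T/M+1$ *phases* with at most $M$ I/Os each. A value *enters* a phase if it is used there but was not created there. A value *leaves* a phase if it is created there and is either saved during the phase or in fast memory at its end. At most $2M$ values enter a phase, and at most $2M$ leave it.

We follow each chosen parse tree through the schedule, starting from the final value of its output. At a multiplication we follow both operands. At an addition we follow the partial sum containing the edge that the tree selects. This turns the parse tree into a tree of values. The values met along a path from the output depend only on that path.

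*Charge* a term to the phase that creates the product value at the top of its contact edge. All terms of a bundle are then charged to the same phase. Give each term $t$ the weight $\phi_{s(t)}$. It suffices to show that the weight charged to any one phase is $O(M)$.

Fix a phase and a term charged to it. The values on its spine that are created in the phase form a contiguous stretch, which contains that product value.

- Let $z$ be the top value of the stretch. It leaves the phase and involves both $Q$ and $V$, so it determines $(i,c)$.
- Let $y$ be the spine value just below the stretch. It enters the phase and is a key value or a state value.

Cut the tree below $z$ at entering values. We call the nonconstant leaves of the resulting tree the *ingredients* of the term. The monomial at $z$ is the product of their monomials, with multiplicity. The only ingredient involving $V$ is $y$.

Let $a_i$ be the number of entering query values and leaving result values with query index $i$. Let $b_j$ be the number of entering key values with key index $j$. Then

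$$\sum_ia_i\le4M,\qquad\sum_jb_j\le2M.\tag{7}$$

Call a charged term *local* if $z$ is a result value and every ingredient is a query value or a key value. The number of local terms with key $j$ is

$$O\big(M\,b_j\min(b_j,d)^{g-1}\big).\tag{8}$$

Indeed, $z$ gives at most $2M$ choices for $(i,c)$. The monomial $k_j^\alpha$ is a product of at most $g$ nonconstant factors, each of which is the $K$-part of one of $b_j$ fixed monomials. So there are $O(b_j^g)$ choices for $\alpha$, and in any case at most $d^g$.

### A.4 The weight of a phase

**Direct terms.** Here $y$ is a key value, and it determines $(j,c)$. Every direct term falls under one of three cases.

1. The value $z$ is a pair value. Then $z$ determines $(i,j,c)$, so there are at most $2Md^g$ such terms.
2. Some ingredient is a pair value. Then that ingredient, $y$ and $z$ confine $(i,j)$, $(j,c)$ and $(i,c)$ to sets of size at most $2M$ each. By the Loomis–Whitney inequality, there are at most $(2M)^{3/2}$ such triples $(i,j,c)$. This gives at most $(2M)^{3/2}d^g$ terms.
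3. The term is local. By (7) and (8), there are $O(M^2d^{g-1})$ such terms.

In total there are $O(d^g(M^{3/2}+M^2/d))=O(M/\phi_0)$ direct terms, so their weight is $O(M)$.

For a pooled term, all variables of $K$ lie below the contact edge and no variable of $Q$ does. Hence $z$ is a result value and no ingredient is a pair value. The term is therefore local unless $y$ is a state value.

**Bundles containing only local terms.** Consider such a bundle, of size $s$. By (7), fewer than $s/2$ keys have $b_j>4M/s$. The keys of a bundle are distinct, so at least half of its weight comes from terms with $b_j\le4M/s$. For these terms, $b_j\ge1$ and $u_s\ge\min(b_j,d)/4$. Each of them thus has weight

$$\phi_s=O\Big(\frac1{M\min(b_j,d)^{g-1}}\Big).$$

This bound does not depend on $s$. By (8), all such terms with key $j$ together have weight $O(b_j)$. Summing over $j$ gives $O(M)$.

**The remaining bundles.** Each of these contains a term whose $y$ is a state value. Fix a query $i$ that has such a bundle. Then $a_i\ge1$, because $z$ is counted in $a_i$. We split the remaining bundles of query $i$ according to their size $s$.

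First consider those with $w_s\le a_i$. By Lemma A.2, different bundles of query $i$ use different entering state values, so there are at most $2M$ of them. Each has weight $s\phi_s\le w_s/M\le a_i/M$. Their total weight is at most $2a_i$.

Now consider those with $w_s>a_i$. Then $w_s>1$, so $w_s^{g+1}=sM/n$, and each of their terms has weight

$$\phi_s\le\frac{w_s}{sM}=\frac1{nw_s^g}<\frac1{na_i^g}.$$

We count these terms. The monomial at $z$ has the form $q_i^\gamma k_j^\alpha v_{jc}$. There are at most $a_i$ choices for $z$, and $z$ determines $c$ and $\alpha-\gamma$. The factor $q_i^\gamma$ is a product of at most $g$ monomials of entering query values, so there are $O(a_i^g)$ choices for $\gamma$. There are $n$ choices for $j$. This gives $O(na_i^{g+1})$ terms, of total weight $O(a_i)$.

Summing over $i$ and using (7) gives $O(M)$ again. Each of the at most $T/M+1$ phases therefore has weight $O(M)$, which proves the Key Lemma. ∎

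## Appendix B. Proof of Lemma 3.1

### B.1 The direct circuit

The circuit $G_0$ computes every score $\langle q_i,k_j\rangle$, applies $P$ by Horner's rule, and multiplies by $V$. As in [3], recursively halve the ranges of queries and keys. Stop when both have size $\Theta(d)$. On each resulting block, perform the two matrix products with the cache-oblivious algorithm of [7], reusing one buffer of $O(d^2)$ words. That algorithm multiplies matrices of side $\Theta(d)$ with $O(d^2+d^3/\sqrt M)$ I/Os.

If $M=O(d^2)$, the $O(n^2/d^2)$ blocks cost $O(n^2d/\sqrt M)$ in total. For larger $M$, a recursive call on ranges of size $t$ touches $O(td)$ words, so it fits in fast memory for some $t=\Theta(\min(n,M/d))$. The cost is then $O((n/t)^2td)=O(nd+n^2d^2/M)$. In both cases the cost is $O(F_0(M))$.

### B.2 The pooled circuits

Set $q_{i0}=k_{j0}=1$. For $\ell\in\{0,\dots,d\}^g$, write $q_i[\ell]=q_{i\ell_1}\cdots q_{i\ell_g}$, and define $k_j[\ell]$ in the same way. Put $\kappa_\ell=p_l/\binom gl$, where $l$ is the number of nonzero entries of $\ell$. Then

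$$P(\langle q_i,k_j\rangle)=\sum_\ell\kappa_\ell\,q_i[\ell]\,k_j[\ell].$$

For $s\ge1$, split the keys into $\mu=\lceil n/s\rceil$ groups $J$ of size at most $s$. The circuit $G_s$ computes

$$H^J_{\ell,c}=\sum_{j\in J}k_j[\ell]\,v_{jc},\qquad o_{ic}=\sum_{J,\ell}\kappa_\ell\,q_i[\ell]\,H^J_{\ell,c}.$$

It is classical and has constant depth.

A *box* of side $w$ is a product of $g+1$ intervals of length at most $w$, one for each of $\ell_1,\dots,\ell_g,c$. Within a box, each key or query involves only $O(w)$ input and output words.

Take integers $1\le w\le d$ and $1\le\nu\le\mu$, and process one box and $\nu$ groups at a time. Read the relevant words of these groups once. Then pass over all queries and update their partial outputs. During this pass we can keep the $\nu w^{g+1}$ relevant entries of $H$ in fast memory. Alternatively, we can keep the $O(\nu sw)$ input words there and recompute each entry when it is needed.

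Either way, one step costs $O(nw)$ I/Os, and there are $O((\mu/\nu)(d/w)^{g+1})$ steps. So for a suitable positive integer $m=\Theta(M)$,

$$\mathrm{IO}_{G_s}(M)=O\Big(\frac{n\mu d^{g+1}}{\nu w^g}\Big)\quad\text{whenever}\quad\nu\min(w^{g+1},sw)\le m.\tag{9}$$

*The bound $O(nd+A_s)$.* If $m\le\mu$, take $w=1$ and $\nu=m$. Otherwise take $\nu=\mu$ and $w=\min(d,\lfloor(m/\mu)^{1/(g+1)}\rfloor)$. In the latter case $w=\Theta(\min(d,w_s))$ and $A_s=\Theta(nd^{g+1}/w_s^g)$. In both cases (9) gives the bound.

*The bound $O(nd+B_s)$.* If $m<s$, then $u_s=O(1)$ and $w_s=O(s)$, so $A_s=O(B_s)$ and the previous bound suffices. Otherwise take $w=\min(d,\lfloor m/s\rfloor)=\Theta(u_s)$ and $\nu=\min(\mu,\lfloor m/(sw)\rfloor)$. If $\nu=\lfloor m/(sw)\rfloor$, then (9) is $O(B_s)$. If not, then $\nu=\mu$ and $m/s\ge2w$. This forces $w=d$, so (9) is $O(nd)$.

### B.3 A cache-oblivious order for $G_n$

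Let $\bar d$ be the power of two with $d<\bar d\le2d$, and skip all indices that are out of range. Let $\hat w$ be the largest power of two not exceeding $\min(\bar d,n^{1/g})$.

An *outer* recursion starts from the box of side $\bar d$ and halves all sides until they equal $\hat w$. For each resulting box, one pass over the keys builds its entries of $H$ in a reused buffer. One pass over the queries then adds their contributions to the outputs.

Each pass cuts the tokens into runs of at most $\hat w^g$ and handles every run by an *inner* recursion. An inner call has a box of side $w$ and a run of at most $w^g$ tokens. If $w>1$, it splits the box into $2^{g+1}$ boxes and the run into $2^g$ runs, and recurses on all pairs.

An inner call of side $w\le\hat w$ touches $O(w^{g+1})$ words, and there are $O((d/w)^{g+1}n/w^g)$ such calls. An outer call of side $w>\hat w$ touches $O(nw)$ words including the buffer, and there are $O((d/w)^{g+1})$ such calls.

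Thus, for every power of two $w\le\bar d$, the execution splits into pieces that each touch $O(\min(w^{g+1},nw))$ words, and these counts sum to $O(nd^{g+1}/w^g)$. The pieces fit in fast memory for some

$$w=\Theta\big(\min(d,\ \max(M^{1/(g+1)},M/n))\big).$$

The cost is therefore $O\big(nd+\min(A_n,\ nd\,(nd/M)^g)\big)=O(F_n(M))$. ∎

## Appendix C. Proof of Theorem 1.4

Let $P(x)$ be the degree-$g$ Taylor polynomial of $e^{\rho x}$. The circuits $G_s$ then have error at most $n(\rho d)^{g+1}\le\rho^{g+1/2}$ when $C_g$ is large. So they belong to the class.

It remains to prove part 2 of Theorem 1.3 for every $G$ in the class, since Sections 3.4 and 3.5 then apply unchanged. We do this by extracting from $G$ a circuit to which the Key Lemma applies.

**Step 1: homogenization.** We use the standard homogenization of circuits. Replace each node by its homogeneous parts of degrees $0,\dots,2g+1$. Turn the parts of degree 0 into constant sources, and omit parts that vanish identically. Let $G'$ be the resulting circuit, with the parts of degree $2g+1$ as outputs.

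Each word of a schedule becomes $O(1)$ words, so $\mathrm{IO}_{G'}(CM)\le C\cdot\mathrm{IO}_G(M)$ for a constant $C$. In a parse tree of $G'$, every nonconstant node lies above one of at most $2g+1$ variable leaves. Hence the tree has at most $S=O(L)$ occurrences of nonconstant nodes.

**Step 2: the coefficients are nearly correct.** Fix an output. Let $f$ be the polynomial that $G$ computes there, and let $f^*$ be the target function. Both have nonnegative Taylor coefficients. Evaluating at the all-ones input shows that the coefficients of each sum to $O(n)$.

For an input $X$ with entries in $[-1,1]$, write $(f-f^*)(tX)=\sum_he_ht^h$. Then $\sum_h|e_h|=O(n)$. Put

$$\theta=\rho^{1/(4(2g+1))},\qquad N=2(2g+1)^2,$$

so that $\theta^N=\rho^{g+1/2}$. The truncated series $\sum_{h<N}e_ht^h$ is $O(n\rho^{g+1/2})$ on $[-\theta,\theta]$. All norms on polynomials of degree below $N$ are equivalent, so

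$$|e_{2g+1}|=O\big(n\rho^{g+1/2}\theta^{-(2g+1)}\big)=O(n\rho^{g+1/4}).$$

This bounds the degree-$(2g+1)$ part of $f-f^*$ on the whole cube. Restrict that part to the at most $2g+1$ variables of any one monomial and use equivalence of norms again. The same bound follows for each of its coefficients. Their absolute values therefore sum to at most

$$\xi=O\big(n(3nd)^{2g+1}\rho^{g+1/4}\big).$$

The corresponding part of $f^*$ consists exactly of the terms, each with coefficient at least $\rho^g/g!$.

Define the *mass* of a parse tree as the product of its constants. At each output of $G'$, the trees of any one term have total mass at least $\rho^g/g!-\xi$. The trees whose monomial is not a term of that output have total mass at most $\xi$. For large $C_g$ we have $(S+1)\xi<\rho^g/g!$.

**Step 3: pruning.** Let the *signature* of a monomial list:

- its degree in each row of $Q$ and in each column of $V$;
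- for each $l$, its degree in column $l$ of $K$ minus its degree in column $l$ of $Q$;
- for each $j$, its degree in row $j$ of $K$ minus $g$ times its degree in row $j$ of $V$.

Signatures add under multiplication. The terms of a given output are exactly the monomials with one particular signature.

For each nonconstant node $x$ of $G'$, let $\chi_x$ be a signature with the largest total mass among the parse trees of $x$. An occurrence of $x$ in a parse tree is *bad* if its subtree has a signature other than $\chi_x$.

Fix an output, and consider its leading parse trees with one bad occurrence marked. Group them by the part of the tree outside the marked subtree. That part determines the marked node $x$ and the signature $\chi\ne\chi_x$ of the subtree. Completing the same outer part by all subtrees of signature $\chi_x$ gives at least as much mass, and none of these completions is leading. Each non-leading tree has at most $S$ possible marks. So the leading trees with a bad occurrence have total mass at most $S\xi$. By Step 2, every term has a parse tree with no bad occurrence.

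Keep only the nodes and edges that appear in such trees, and call the result $G''$. In $G''$, the signature $\chi_x$ of a sum node equals that of each remaining operand. The signature of a product node is the sum of those of its operands, where constants count as zero. By induction, every parse tree of $x$ in $G''$ has signature $\chi_x$. The support of each output is therefore exactly its set of terms.

The Key Lemma applies to $G''$, and so does the argument of Section 3.3. Dropping summands does not increase the I/O cost. Hence, for a distribution $\pi$ independent of $M$,

$$\mathrm{IO}_G(M)=\Omega\big(\mathrm{IO}_{G''}(CM)\big)=\Omega\Big(\sum_s\pi_sF_s(CM)\Big)=\Omega\Big(\sum_s\pi_sF_s(M)\Big).\qquad∎$$
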